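\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tX}{\mathbf{X}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\DS}{\mathrm{DS}}
\renewcommand{\vec}{\mathrm{vec}}

\title{A Short Proof of Exactness Conditions for Semidefinite Relaxations of the Quadratic Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Quadratic Assignment Problem (QAP) is NP-hard, yet its semidefinite relaxations often return the true optimal value. Chen and Soh gave a system of linear inequalities whose solvability guarantees this. Their proof works with the dual program, where a failure of closedness leads them to construct a sequence of dual solutions and pass to a limit. In this paper we prove their theorem in a few lines, with no dual program and no limit. We multiply the inequalities in the hypothesis by the entries of a feasible matrix and add them. The resulting lower bound is a linear function of a doubly stochastic matrix, so it suffices to check it on permutations. The proof does not need the input matrices to be symmetric, and it uses only two of the three original hypotheses.
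\end{abstract}

\emph{Keywords}: Quadratic assignment, semidefinite relaxation, doubly stochastic matrices

\section{Introduction}

Consider the task of placing $n$ facilities at $n$ sites, one at each site. Facility $i$ ships $A_{ij}$ units to facility $j$, and moving one unit from site $k$ to site $l$ costs $B_{kl}$. The quadratic assignment problem (QAP) asks for the cheapest placement. Writing $[n]=\{1,\ldots,n\}$, it is the problem
\begin{equation}\label{eq:qap}
\min_{\sigma} ~ \sum_{i,j} A_{ij} B_{\sigma(i)\sigma(j)},
\end{equation}
where $\sigma$ ranges over the permutations of $[n]$. Here and below, the indices $i,j,k,l$ range over $[n]$. Since \eqref{eq:qap} is NP-hard \cite{SG}, one would like to know when a tractable relaxation is \emph{exact}, meaning that it has the same optimal value.

\subsection{Semidefinite Relaxations}

Let $X_\sigma$ be the permutation matrix whose $(i,k)$-th entry is one if $\sigma(i)=k$ and zero otherwise. Let $\DS(n)$ denote the set of doubly stochastic matrices, that is, the non-negative $n\times n$ matrices in which every row and every column sums to one. The Birkhoff--von Neumann theorem \cite{Birkhoff} states that every matrix in $\DS(n)$ is a convex combination of the matrices $X_\sigma$.

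To relax \eqref{eq:qap}, one replaces each product $X_{ik}X_{jl}$ by a variable $\tX_{(i,k),(j,l)}$. These variables form an $n^2\times n^2$ matrix $\tX$, and the objective becomes
$$
\langle A\otimes B,\tX\rangle = \sum_{i,j,k,l} A_{ij}B_{kl}\,\tX_{(i,k),(j,l)}.
$$
We write $\vec(X)$ for the vector whose $(i,k)$-th entry is $X_{ik}$. Call $(i,j,k,l)$ \emph{admissible} if either $i\neq j$ and $k\neq l$, or $i=j$ and $k=l$. The relaxation studied by Chen and Soh \cite[Equation (5)]{CS}, which goes back to Zhao, Karisch, Rendl and Wolkowicz \cite{ZKRW}, is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{X,\tX} \qquad & \langle A\otimes B,\tX\rangle \\
\text{s.t.} \qquad & \begin{pmatrix} \tX & \vec(X)\\ \vec(X)^T & 1\end{pmatrix} \succeq 0, \\
& \sum_{k,l}\tX_{(i,k),(j,l)}=1 \text{ for all } i,j, \qquad \sum_{i,j}\tX_{(i,k),(j,l)}=1 \text{ for all } k,l,\\
& \tX_{(i,k),(j,l)}=0 \text{ unless $(i,j,k,l)$ is admissible},\\
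& \tX\geq 0, \qquad X\in\DS(n).
\end{aligned}
\end{equation}
Here $\succeq 0$ means positive semidefinite (PSD) and $\geq 0$ means entrywise non-negative. The opposite convention for $\vec$ amounts to transposing $X$, and affects nothing below.

For every $\sigma$, the pair $(X_\sigma,\vec(X_\sigma)\vec(X_\sigma)^T)$ is feasible. Indeed, each sum in \eqref{eq:sdp} factors into two row sums or two column sums of $X_\sigma$, and no row or column of $X_\sigma$ has two non-zero entries. The objective value of this pair is $\sum_{i,j}A_{ij}B_{\sigma(i)\sigma(j)}$. Hence \eqref{eq:sdp} is exact whenever one of these pairs is optimal.

\section{Our Contributions and Related Work}

\subsection{Our Contributions}

We give a short proof of the main theorem of \cite{CS}, restated below as Theorem \ref{thm:main}. The proof quotes two textbook facts. The first is that a PSD matrix is a Gram matrix. The second is the Birkhoff--von Neumann theorem, which the original proof also uses.

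\subsection{Related Work}

Each ingredient of our argument has appeared before, and we record the sources here.

{\bf The original proof.} The only earlier proof of Theorem \ref{thm:main} that we know of is the one in \cite[Section 5]{CS}. It fixes $X$, derives the dual of the remaining problem in $\tX$, and verifies Slater's condition (Proposition 5.1). A uniform convergence argument then reduces exactness to membership in two cones, the first of which is defined as a closure (Proposition 5.2). Membership in the first cone comes from explicit sequences of block PSD matrices (Lemma 5.3 and Proposition 5.4). Membership in the second comes from the Birkhoff--von Neumann theorem (Lemma 5.5).

{\bf Marginal identities.} We use the fact that summing $\tX$ over a single index returns an entry of $X$. These identities are constraints in the linear relaxation of Adams and Johnson \cite{AJ}, and it is well known that semidefinite relaxations such as \eqref{eq:sdp} imply them \cite{PR,ZKRW}. Chen and Soh themselves derive them from a result of Dym and Lipman \cite{DL}, but use them only to remove a redundant constraint \cite[Appendix A]{CS}. Our derivation through Gram vectors follows an argument used for conic formulations of graph homomorphism and isomorphism; see Roberson \cite{Roberson} and Man\v{c}inska, Roberson and Varvitsiotis \cite[Lemma 3.2]{MRV}.

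{\bf Linearization bounds.} A classical way to bound a QAP is to replace its costs by smaller ones for which the objective is linear on permutation matrices. This idea underlies the bounds in \cite{AJ}, and Hu and Sotirov \cite{HS} develop it for general binary quadratic problems. Adams and Waddell \cite{AW} use the linear relaxation of \cite{AJ} to explain several solvable cases of the QAP. The hypothesis of Theorem \ref{thm:main} supplies smaller costs of this kind.

{\bf Comparison with earlier arguments.} Right after stating their theorem, Chen and Soh note that its hypotheses, when added up, show the identity to be optimal among permutations. Our observation is that the marginal identities allow the same addition at every feasible point of \eqref{eq:sdp}. This removes the dual program, Slater's condition, the two cones, the sequences and the limit. Of the original proof, only the appeal to the Birkhoff--von Neumann theorem remains. We also do not need the linear programming duality on which the comparisons of bounds in \cite{AJ,HS} rest.

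\section{Main Results}\label{sec:main}

As in \cite{CS}, the result is stated for the identity permutation. Any other permutation reduces to this case by relabeling the sites.

\begin{theorem}[Chen and Soh {\cite[Theorem 3.1]{CS}}]\label{thm:main}
Let $A$ and $B$ be real $n\times n$ matrices. Assume that vectors $\bu^{(ij)},\bv^{(kl)}\in\R^n$, for $i,j,k,l\in[n]$, meet the following requirements.
\begin{enumerate}
\item For every admissible $(i,j,k,l)$, one has $u^{(ij)}_k+u^{(ij)}_l+v^{(kl)}_i+v^{(kl)}_j \leq A_{ij}B_{kl}$.
\item For every $i$ and $j$, one has $u^{(ij)}_i+u^{(ij)}_j+v^{(ij)}_i+v^{(ij)}_j = A_{ij}B_{ij}$.
\item For every permutation $\sigma$, one has
$$
\sum_{i,j}\Big(u^{(ij)}_{\sigma(i)}+u^{(ij)}_{\sigma(j)}+v^{(ij)}_{\sigma^{-1}(i)}+v^{(ij)}_{\sigma^{-1}(j)}\Big) ~\geq~ \sum_{i,j}A_{ij}B_{ij}.
$$
\end{enumerate}
Then the minimum in \eqref{eq:sdp} is attained at $(X,\tX)=(I,\vec(I)\vec(I)^T)$.
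\end{theorem}

The proof is given in Section \ref{sec:proof}. We first comment on the hypotheses.

The matrices $A$ and $B$ are assumed to be symmetric in \cite{CS}. Our proof uses no property of the numbers $A_{ij}B_{kl}$, and it applies word for word to arbitrary costs $C_{ijkl}$.

Requirement 2 is listed only to match the original statement. We never use it, and it follows from the other two. Indeed, Requirement 1 with $(k,l)=(i,j)$ gives each equation of Requirement 2 with ``$\leq$'' in place of ``$=$''. Requirement 3 for the identity permutation then shows that none of these inequalities is strict.

\section{Proof of Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The pair $(I,\vec(I)\vec(I)^T)$ is feasible and has objective value $\sum_{i,j}A_{ij}B_{ij}$. Let $(X,\tX)$ be any feasible pair. We show that its objective value is no smaller.

[Marginal identities]: The PSD matrix in \eqref{eq:sdp} is a Gram matrix, so there are vectors $\bw_{ik}$ and a unit vector $\bw$ with $\tX_{(i,k),(j,l)}=\langle\bw_{ik},\bw_{jl}\rangle$ and $X_{ik}=\langle\bw_{ik},\bw\rangle$. For each $i$, the constraints give
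$$
\Big\|\sum_k \bw_{ik}-\bw\Big\|^2 = \sum_{k,l}\tX_{(i,k),(i,l)}-2\sum_k X_{ik}+1 = 1-2+1 = 0.
$$
Thus $\sum_k\bw_{ik}=\bw$ for each $i$. The same computation with column sums gives $\sum_i\bw_{ik}=\bw$ for each $k$. Consequently,
\begin{equation}\label{eq:marginals}
\sum_{l}\tX_{(i,k),(j,l)}=\sum_{j}\tX_{(i,k),(j,l)}=X_{ik},
\qquad
\sum_{k}\tX_{(i,k),(j,l)}=\sum_{i}\tX_{(i,k),(j,l)}=X_{jl}.
\end{equation}

[Lower bound]: The entries of $\tX$ are non-negative, and they vanish unless $(i,j,k,l)$ is admissible. Requirement 1 therefore gives
\begin{equation}\label{eq:L}
\begin{aligned}
\langle A\otimes B,\tX\rangle
&\geq \sum_{i,j,k,l}\Big(u^{(ij)}_k+u^{(ij)}_l+v^{(kl)}_i+v^{(kl)}_j\Big)\tX_{(i,k),(j,l)}\\
&= \sum_{i,j,k}u^{(ij)}_kX_{ik}+\sum_{i,j,l}u^{(ij)}_lX_{jl}+\sum_{i,k,l}v^{(kl)}_iX_{ik}+\sum_{j,k,l}v^{(kl)}_jX_{jl} ~=:~ L(X).
\end{aligned}
\end{equation}
For the equality, note that the four terms in the bracket do not depend on $l$, $k$, $j$ and $i$, respectively, and sum over the missing index using \eqref{eq:marginals}.

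The function $L$ is linear, and $L(X_\sigma)$ is the left-hand side of Requirement 3. By the Birkhoff--von Neumann theorem, $X$ is a convex combination of the matrices $X_\sigma$. Hence
\[
\langle A\otimes B,\tX\rangle ~\geq~ L(X) ~\geq~ \min_\sigma L(X_\sigma) ~\geq~ \sum_{i,j}A_{ij}B_{ij}. \qedhere
\]
\end{proof}

\section{Aspects of the Dual Problem}\label{sec:dual}

We close with two comments on duality. Neither is needed for Theorem \ref{thm:main}.

The first explains why a limit appears in \cite{CS} but not above. Fix $j$ and put $\bd=\sum_l\bw_{jl}-\bw$. The linear constraints of \eqref{eq:sdp} say that $\|\bd\|^2=0$, from which we concluded that $\bd=\bzero$ and so $\langle\bd,\bw_{ik}\rangle=0$. A dual solution, by contrast, argues by adding squares to multiples of the constraints. The square $\|t\bd\pm\bw_{ik}/t\|^2\geq0$ yields
$$
\pm\, 2\langle\bd,\bw_{ik}\rangle ~\geq~ -\|\bw_{ik}\|^2/t^2,
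$$
which reaches the same conclusion only as $t\to\infty$. The vectors $\bone\pm\bu/k$ in \cite[Lemma 5.3]{CS} play this role. Using $\bd=\bzero$ directly is an elementary form of the facial reduction carried out in \cite{ZKRW}.

The second comment identifies the instances that Theorem \ref{thm:main} covers. The computation \eqref{eq:L} needs the identities \eqref{eq:marginals} only after they have been added in pairs. Writing $Y_{ijkl}$ for $\tX_{(i,k),(j,l)}$ and keeping just what is needed, we arrive at the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{X,Y}\qquad & \sum_{i,j,k,l}A_{ij}B_{kl}\,Y_{ijkl}\\
\text{s.t.}\qquad & \sum_l\,(Y_{ijkl}+Y_{ijlk})=X_{ik}+X_{jk} \text{ for all } i,j,k,\\
& \sum_j\,(Y_{ijkl}+Y_{jikl})=X_{ik}+X_{il} \text{ for all } i,k,l,\\
& Y_{ijkl}=0 \text{ unless $(i,j,k,l)$ is admissible},\qquad Y\geq0,\qquad X\in\DS(n).
\end{aligned}
\end{equation}
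Equations of this type come from the polyhedral study of the symmetric QAP \cite{JK,PadbergRijal}. The next statement is a variant of the duality between linearization bounds and linear relaxations in \cite{AJ,HS}.

\begin{proposition}\label{prop:lp}
Vectors meeting the requirements of Theorem \ref{thm:main} exist if and only if the optimal value of \eqref{eq:lp} equals $\sum_{i,j}A_{ij}B_{ij}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:lp}]
The feasible region of \eqref{eq:lp} is bounded. It contains the point $X=I$, $Y_{ijkl}=I_{ik}I_{jl}$, so the optimal value is finite and at most $\sum_{i,j}A_{ij}B_{ij}$. Attach multipliers $u^{(ij)}_k$ and $v^{(kl)}_i$ to the first two families of equations. The Lagrangian is
$$
L(X)+\sum_{i,j,k,l}\Big(A_{ij}B_{kl}-u^{(ij)}_k-u^{(ij)}_l-v^{(kl)}_i-v^{(kl)}_j\Big)Y_{ijkl},
$$
with $L$ as in \eqref{eq:L}. Its infimum subject to the last row of \eqref{eq:lp} is $\min_\sigma L(X_\sigma)$ if Requirement 1 holds, and is $-\infty$ otherwise. A linear program with finite optimal value has no duality gap, and its dual optimum is attained. The optimal value of \eqref{eq:lp} is therefore the maximum of $\min_\sigma L(X_\sigma)$ over all vectors meeting Requirement 1. This maximum reaches $\sum_{i,j}A_{ij}B_{ij}$ exactly when some such vectors also meet Requirement 3. Requirement 2 then holds as well, as shown in Section \ref{sec:main}.
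\end{proof}

\begin{thebibliography}{10}

\bibitem{AJ}
Warren~P. Adams and Terri~A. Johnson.
\newblock Improved Linear Programming-Based Lower Bounds for the Quadratic Assignment Problem.
\newblock In {\em Quadratic Assignment and Related Problems}, volume 16 of {\em DIMACS Series in Discrete Mathematics and Theoretical Computer Science}, pages 43--75. American Mathematical Society, 1994.

\bibitem{AW}
Warren Adams and Lucas Waddell.
\newblock Linear Programming Insights into Solvable Cases of the Quadratic Assignment Problem.
\newblock {\em Discrete Optimization}, 14:46--60, 2014.

\bibitem{Birkhoff}
Garrett Birkhoff.
\newblock Tres Observaciones sobre el \'Algebra Lineal.
\newblock {\em Universidad Nacional de Tucum\'an, Revista, Serie A}, 5:147--151, 1946.

\bibitem{CS}
Junyu Chen and Yong~Sheng Soh.
\newblock Exactness Conditions for Semidefinite Relaxations of the Quadratic Assignment Problem.
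\newblock {\em arXiv preprint arXiv:2409.08802}, 2024.

\bibitem{DL}
Nadav Dym and Yaron Lipman.
\newblock Exact Recovery with Symmetries for Procrustes Matching.
\newblock {\em SIAM Journal on Optimization}, 27(3):1513--1530, 2017.

\bibitem{HS}
Hao Hu and Renata Sotirov.
\newblock The Linearization Problem of a Binary Quadratic Problem and its Applications.
\newblock {\em arXiv preprint arXiv:1802.02426}, 2018.

\bibitem{JK}
Michael J\"unger and Volker Kaibel.
\newblock On the SQAP-Polytope.
\newblock {\em SIAM Journal on Optimization}, 11(2):444--463, 2000.

\bibitem{MRV}
Laura Man\v{c}inska, David~E. Roberson, and Antonios Varvitsiotis.
\newblock Graph Isomorphism: Physical Resources, Optimization Models, and Algebraic Characterizations.
\newblock {\em arXiv preprint arXiv:2004.10893}, 2020.

\bibitem{PadbergRijal}
Manfred Padberg and Minendra~P. Rijal.
\newblock {\em Location, Scheduling, Design and Integer Programming}.
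\newblock Kluwer Academic Publishers, 1996.

\bibitem{PR}
Janez Povh and Franz Rendl.
\newblock Copositive and Semidefinite Relaxations of the Quadratic Assignment Problem.
\newblock {\em Discrete Optimization}, 6(3):231--241, 2009.

\bibitem{Roberson}
David~E. Roberson.
\newblock Conic Formulations of Graph Homomorphisms.
\newblock {\em Journal of Algebraic Combinatorics}, 43(4):877--913, 2016.

\bibitem{SG}
Sartaj Sahni and Teofilo Gonzalez.
\newblock P-complete Approximation Problems.
\newblock {\em Journal of the ACM}, 23(3):555--565, 1976.

\bibitem{ZKRW}
Qing Zhao, Stefan~E. Karisch, Franz Rendl, and Henry Wolkowicz.
\newblock Semidefinite Programming Relaxations for the Quadratic Assignment Problem.
\newblock {\em Journal of Combinatorial Optimization}, 2:71--109, 1998.

\end{thebibliography}

\end{document}
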